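# The Cost of Dimension and Jump Size in Learning Best-in-Class Policies for Countable-State MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Subramanian proved an $\tilde O(dh^d\sqrt{|\mathcal A|T})$ Bayesian regret bound for Thompson sampling in geometrically ergodic MDPs on $\mathbb Z_+^d$ whose state grows by at most $h$ per step. We determine the dependence on $d$ and $h$ in their best-in-class problem, for learners that, like theirs, commit to a policy from the class between visits to the origin. Fix the number of actions $A\ge2$, the degree $r$ of the cost, and a tail bound $b\gamma^t$ on return times. Put
$$\Phi=\max_{j\ge0}\,S_j\min\{A^j,\,S_j\gamma^j\},\qquad S_j=\binom{jh+d}{d}.$$
For $d\ge2$, large $d+h$, and $T$ above a fixed power of $\Phi$, the minimax regret is $h^r\sqrt{\Phi T}$ up to factors $\Phi^{o(1)}$ and $\log^{r+3}T$. For $h=1$ it grows like $(1-\sqrt\gamma)^{-d}$. For fixed $d$, the exponent of $h$ is $r+d(1+\kappa)/2$, where $\kappa=\log A/\log(A/\gamma)$. The lower bound holds for the class of policies that ignore one bit of the state. Thompson sampling, resampled at every visit to the origin, attains the upper bound.

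## 1 Introduction

In a queueing network modeled as an MDP on $\mathbb Z_+^d$, the dimension $d$ counts the queues and the jump size $h$ bounds the arrivals in one step. When the dynamics are unknown, it is natural to ask how the cost of learning scales with these two numbers.

Adler and Subramanian [1] bound the Bayesian regret by $\tilde O(dh^d\sqrt{|\mathcal A|T})$. They obtain this bound against the optimal policy (their Theorem 1) and against the best policy in a given class (their Corollary 1). It leaves the scaling open in two ways. For $h=1$ it appears linear in $d$, but the notation hides a factor $\log^dT$. Also, $h^d$ is roughly a number of states, while optimal regret in finite MDPs grows with the square root of that number. One might therefore hope for polynomial dependence on $d$ when $h=1$, and for $h^{d/2}$ in general. In the best-in-class problem, both hopes fail for learners that use policies from the class.

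The quantity $\Phi$ arises as follows. After $j$ steps of an excursion from the origin, the state lies in a ball of $S_j$ points, and the excursion is still running with probability at most about $\gamma^j$. There are two ways to learn the cost incurred at that step. Treating action sequences as arms and policies as experts gives squared regret $A^jS_jT$. Estimating the transition probabilities gives $\gamma^jS_j^2T$. Thompson sampling achieves the smaller of the two at every $j$, and no in-class learner does much better at the worst $j$.

**Contributions:** Throughout, $A,r,b,\gamma$ are fixed, and the lower bounds assume $d\ge2$.

1. Theorem 1 bounds the regret of a form of Thompson sampling by $O(h^r\sqrt{\Phi T}\log^{r+3}T)$. Neither the constant nor the power of the logarithm depends on $d$ or $h$.
2. Theorem 2 gives the lower bound $\Phi^{-o(1)}h^r\sqrt{\Phi T}$ for all in-class learners, when $d+h$ and $T$ are large. The hard problems satisfy the drift conditions of [1].
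3. Corollary 1 evaluates the rate. The factor $h^d$ of [1] can be replaced by $h^{d(1+\kappa)/2}$, and by no smaller power of $h$. This exponent tends to $d$ as $A\to\infty$ or $\gamma\to1$.
4. Proposition 1 treats unrestricted policies and arbitrary learners. Factors $h^{d/2}$ and, for $h=1$, $(1-\gamma)^{-d/2+o(d)}$ remain necessary. We prove no matching upper bound for this case.

**Related Work:** The algorithm of [1] builds on [2, 3]. In finite MDPs with $S$ states and unrestricted policies, the optimal regret scales as $\sqrt{SAT}$ [4], and Goo and Hong [5] show that posterior sampling attains this order in the episodic setting. For countable spaces, Lu and Chen [6] find the minimax sample complexity of learning under a drift constraint. They use a simulator, and their hard instances jump directly from the reference state to distant states. We know of no earlier regret lower bound for the model of [1].

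Sample complexities quadratic in the number of states are known for reward-free exploration [7]. A related bound holds for history-dependent policies in partially observed models [8]. Here the cost is known in advance and the competing policies are memoryless. Learning within a policy class is studied in [9], and the factor $A^j$ goes back to [10].

Our upper bound combines the information ratio of Russo and Van Roy [11] with the confidence-set argument of [3]. Our lower bound hides an arm in a tree, as in [12, 13]. It disguises that arm by moment matching, a method from the estimation of $\ell_1$ norms [14, 15, 16]. The new ingredients are the use of a policy restriction to turn control into $\ell_1$ estimation, and a tree that grows at the fastest rate allowed by both the drift condition and the lattice.

## 2 Problem formulation

Let $\mathcal X=\mathbb Z_+^d$ and $\mathcal A=\{1,\dots,A\}$. A *problem* consists of transition kernels $(P_\theta)_{\theta\in\Theta}$, a prior $\nu$, a known cost $c$, and a class $\Pi$ of deterministic stationary policies. The process starts at $0$ and follows $P_{\theta^*}$, where $\theta^*\sim\nu$. Let $J(\theta)$ be the least long-run average cost over $\Pi$. The Bayesian regret is
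$$R(T)=\mathbb E\sum_{t=1}^T\big[c(X(t),a(t))-J(\theta^*)\big].$$
A *cycle* runs from a visit to $0$ until just before the next visit. Its length is $\tau$, and $X_j,a_j$ are its state and action at age $j$, so $X_0=0$.

**Assumption 1.** $0\le c(x,a)\le\sum_i x_i^r$, and $c(x,a)\to\infty$ as $\|x\|_1\to\infty$.

**Assumption 2.** $P_\theta(x'\mid x,a)=0$ whenever $\|x'\|_1>\|x\|_1+h$.

**Assumption 3.** There is a measurable choice of policies $\pi^*_\theta\in\Pi$ attaining $J(\theta)$. For all $\theta_1,\theta_2$, a cycle of $\pi^*_{\theta_2}$ under $P_{\theta_1}$ satisfies $\mathbb P(\tau>t)\le b\gamma^t$ for all $t\ge0$.

We fix $A\ge2$, $r\ge1$, $\gamma\in(0,1)$ and $b\ge1/\gamma$. The letter $C$ denotes positive constants depending only on these four numbers.

**Remark 1.** Assumptions 1 and 2 are those of [1], with the cost normalized. The drift conditions of [1] imply Assumption 3 for some $b$ and $\gamma$ [1, Appendices B.1 and C.2]. Conversely, our hard problems satisfy those drift conditions with coefficient $\gamma$ (Lemma 7). They have transient states and ties between optimal policies, which [1, Remarks 2 and 6] permit.

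A learner is *in-class* if, at the start of each cycle, it picks a policy in $\Pi$ and follows it throughout the cycle. The choice may be random and may use the prior, the horizon and the whole past. The algorithm of [1] is in-class. Let $\mathfrak R(T)$ be the supremum, over problems satisfying Assumptions 1–3, of the least regret of an in-class learner.

For $\pi\in\Pi$ whose cycles have finite mean cost $\bar c(\theta,\pi)$ and finite mean length $\bar\tau(\theta,\pi)$, define
$$\Gamma(\theta,\pi)=\bar c(\theta,\pi)-J(\theta)\,\bar\tau(\theta,\pi).$$
By the renewal-reward theorem, $\Gamma\ge0$, with equality at $\pi^*_\theta$.

The ball $\{\|x\|_1\le jh\}$ has $S_j=\prod_{i=1}^d(1+jh/i)$ points. Put $L=d\log(h+1)$.

**Lemma 1.** *The maximum defining $\Phi$ is attained at some $j=H$. If $d+h\ge C$, then $H$, $\log S_H$ and $\log\Phi$ all lie in $[L/C,\,CL]$. Moreover, $\rho:=\min\{S_H^{1/H},A/\gamma\}$ satisfies*
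$$\rho\ge1+1/C,\qquad \Phi=S_H(\rho\gamma)^H,\qquad S_t\ge\rho^t\quad(0\le t\le H).$$

## 3 Thompson sampling at regeneration times

**Algorithm 1.** At the start of cycle $k$, draw $\theta_k$ from the posterior given all observations. Follow $\pi_k=\pi^*_{\theta_k}$ until the state returns to $0$.

Let $\mathbb E_k$ denote expectation given the history before cycle $k$, and write $\pi^*=\pi^*_{\theta^*}$. Given that history, $\theta_k$ and $\theta^*$ are independent and identically distributed. For a number $y$, split the cost of a cycle by age:
$$F^y(\theta,\pi)=\bar c(\theta,\pi)-y\,\bar\tau(\theta,\pi)=\sum_{j\ge0}f_j^y(\theta,\pi),\qquad f^y_j(\theta,\pi)=\mathbb E^\pi_\theta\big[(c(X_j,a_j)-y)\mathbf 1\{\tau>j\}\big].$$
Define
$$y_k=\frac{\mathbb E_k\,\bar c(\theta^*,\pi^*)}{\mathbb E_k\,\bar\tau(\theta^*,\pi^*)},\qquad \delta_{k,j}=\mathbb E_k\big[f_j^{y_k}(\theta^*,\pi_k)-f_j^{y_k}(\theta^*,\pi^*)\big].$$

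For $T\ge2$, let $n=\lceil2\log T/\log(1/\gamma)\rceil$. The cost at age $j$ is at most $(jh)^r$, so $J\le Ch^r$. Hence we can choose $G=C(nh)^r$ to bound $J$, $y_k$ and all costs at ages below $n$. By Assumption 3,
$$\sum_{j\ge n}\big|f_j^y(\theta_1,\pi^*_{\theta_2})\big|\le CG/T\qquad(0\le y\le G).\tag{1}$$

The first lemma carries out the two ways of learning described in the introduction.

**Lemma 2.** *For $0\le j<n$,*
$$\sum_{k\le T}\mathbb E(\delta_{k,j})_+\le CG\log^2T\,\sqrt{T\,S_j\min\{A^j,S_j\gamma^j\}}.$$

Cycle lengths depend on the sampled policy, so replacing $J(\theta^*)$ by $y_k$ introduces a bias. The second lemma controls it.

**Lemma 3.** $\displaystyle\sum_{k\le T}\mathbb E\,\Gamma(\theta^*,\pi_k)\le C\sum_{j<n}\sum_{k\le T}\mathbb E(\delta_{k,j})_++CnG\sqrt{T\log T}.$

**Theorem 1.** *Under Assumptions 1–3, for all $d,h\ge1$ and $T\ge2$, Algorithm 1 satisfies*
$$R(T)\le Ch^r\sqrt{\Phi T}\,\log^{r+3}T.$$

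The proofs are in Appendix B.

## 4 Lower bounds on the regret

Assume $d\ge2$. We use the class
$$\Pi_0=\{\pi:\ \pi(x)=\pi(x+e_1)\text{ whenever }x_1\text{ is even}\},$$
whose policies see everything except the parity of the first coordinate. The proofs for this section are in Appendix C.

### 4.1 Layers and arms

Let $w=\lfloor h/(4d)\rfloor$ and, for $t\ge1$,
$$\mathcal L_t=\{x:\ x_1\text{ even},\ \ t(h-w)-w\le\|x\|_1\le t(h-w)\}.$$

**Lemma 4.** *The layers are disjoint, their states have norm at least $h/2$, and $|\mathcal L_t|\ge S_t/(16(t+d))$. Assumption 2 allows every transition from $0$ to $\mathcal L_1$, and from $\mathcal L_t$ to $\mathcal L_{t+1}$, $\mathcal L_t$ or $\mathcal L_t+e_1$.*

An arm will be a vector $u\in[-1,1]^m$. Pulling it produces an outcome $(y,s)\in[m]\times\{\pm1\}$ with probability
$$p_u(y,s)=\frac{1+\epsilon s\,u_y}{2m}.$$
A policy will see $y$ and guess $s$, so the value of the arm depends on $\|u\|_1$. This norm is hard to learn.

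**Lemma 5.** *Let $m$ exceed an absolute constant. Let $q$ be the least even integer with $2^q\ge64m$, and put $\Delta=1/(4q^2)$. There are $z\in[0,1]$ and laws $\mathsf Q_0,\mathsf Q_1$ on $[-1,1]^m$ with the following properties.*

1. *Almost surely, $\|u\|_1/m\le z-\Delta$ under $\mathsf Q_0$, and $\|u\|_1/m\ge z+\Delta$ under $\mathsf Q_1$.*
2. *Suppose $0<\epsilon<1$ and $n_0\epsilon^2\le mq/(4e)$. Draw $u$ from $\mathsf Q_0$ or from $\mathsf Q_1$, and then $n_0$ independent outcomes from $p_u$. The two resulting laws of the outcomes are within total variation distance $1/16$.*

### 4.2 The hard problem

Let $d+h$ be large, and take $H$ and $\rho$ from Lemma 1. Set
$$\ell=\lceil\sqrt L\rceil,\qquad n_b=\lfloor H/\ell\rfloor-2,\qquad t_0=H-n_b\ell\in[2\ell,3\ell),$$
$$B=\big\lfloor\min\{\rho,1/\gamma\}^{\ell}\big\rfloor,\qquad Q=\big\lfloor\max\{1,\rho\gamma\}^{\ell-2}\big\rfloor.$$
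Then
$$B\gamma^\ell\le1,\qquad Q\le A^{\ell-2},\qquad \rho^\ell/(4A^2)\le BQ\le\rho^\ell.\tag{2}$$
Also set
$$N=(BQ)^{n_b},\qquad m=\lfloor|\mathcal L_H|/2\rfloor,\qquad p=\gamma^H/H,\qquad \lambda=\tfrac13d^{1-r}(h/2)^r.$$
The number $\epsilon\in(0,1)$ is chosen in the proof of Theorem 2.

The dynamics form a tree whose nodes at depth $t$ lie in $\mathcal L_t$. Actions matter only where stated.

- **Stem.** State $0$ moves to $x^1$. State $x^1$ moves to $x^2$ with probability $\gamma^2/H$. For $2\le t<t_0$, state $x^t$ moves to $x^{t+1}$ with probability $\gamma$. Otherwise these states return to $0$.
- **Blocks.** Starting from the *chance node* $x^{t_0}$, there are $n_b$ successive blocks of depth $\ell$. A chance node moves to each of its $B$ children, called *gates*, with probability $\gamma^\ell$, and otherwise returns to $0$. At a gate, action 1 *quits* to $0$. The other actions enter a subtree of depth $\ell-2$ with $Q$ leaves, in which the actions select the child deterministically. These leaves are the chance nodes of the next block.
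- **Arms.** The leaves of the last block are the $N$ arms, at depth $H$. Identify $[m]$ with $m$ other states of $\mathcal L_H$. Identify the outcome $(y,+1)$ with the state $y$, and $(y,-1)$ with $y+e_1$. Arm $i$ moves to $(y,s)$ with probability $p_{u_i}(y,s)$.
- **Guesses.** At $(y,s)$, action $a$ costs $\lambda(1+\epsilon z-s\,v(a))$, where $v(1)=1$ and $v(a)=-1$ for $a\ne1$. The next state is $0$.

The cost is $0$ at the origin, $2\lambda$ at $x^1$, and $\lambda$ at every other node of the tree. Every remaining state $x$ has cost $\sum_ix_i^r$ and moves to $0$.

The tree fits in the layers. By (2) and $t_0\ge2\ell$, it has at most $\rho^{t-\ell}$ nodes at any depth $t\in(t_0,H]$. By Lemmas 1 and 4, $|\mathcal L_t|\ge\rho^t/(CL)\ge2\rho^{t-\ell}$ for large $L$.

The parameter is $\theta=(i^*,u_1,\dots,u_N)$. Under the prior, $i^*$ is uniform. Given $i^*$, the vectors are independent, with $u_{i^*}\sim\mathsf Q_1$ and all others drawn from $\mathsf Q_0$. We let $\Theta$ contain only parameters satisfying the inequalities of Lemma 5(1).

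Let $W(\pi)$ be the set of arms that $\pi$ can reach. Each arm in $W(\pi)$ is pulled with probability exactly $p$ in a cycle.

**Lemma 6.** *For every $\theta\in\Theta$ and $\pi\in\Pi_0$,*
$$\Gamma(\theta,\pi)\ge\tfrac12\,p\lambda\epsilon\Delta\;|W(\pi)\,\triangle\,\{i^*\}|.$$
*Every optimal policy reaches $i^*$ and quits at all other gates that it encounters.*

We choose $\pi^*_\theta$ to quit at every gate that is not an ancestor of $i^*$.

**Lemma 7.** *The problem satisfies Assumptions 1–3. In the notation of [1], every chain $P_{\theta_1}^{\pi^*_{\theta_2}}$ has one aperiodic recurrent class and satisfies:*

- *the geometric drift condition, with coefficient $\gamma$, $C^g=\{0\}$ and $b^g\le4/\gamma$;*
- *the polynomial drift condition for any $\alpha^p<1$, with a linear $V^p$, $\beta^p=1/2$, $b^p=2$ and $K_*\ge(1-\gamma)2^{-\ell-4}$.*

**Theorem 2.** *If $d\ge2$, $d+h\ge C$ and $T\ge\Phi^C$, then for a suitable $\epsilon$ every in-class learner on this problem has*
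$$R(T)\ge e^{-C\sqrt{\log\Phi}}\;h^r\sqrt{\Phi T}.$$

The restriction on the learner is needed for this problem, since a learner that reads the parity always guesses correctly.

### 4.3 Unrestricted policies

A simpler construction, which embeds a contextual bandit in the layers, applies to the setting of [1, Theorem 1].

**Proposition 1.** *Let $d\ge2$ and $j\ge2$, and let $T$ be large enough in terms of all other parameters. There is a problem in which $\Pi$ is unrestricted, the conclusions of Lemma 7 hold with $K_*\ge(1-\gamma)/16$, and every learner has*
$$R(T)\ge\frac{d^{1-r}h^r\sqrt{S_j\gamma^jT}}{C\,(j+d)^{3/2}}.$$

For fixed $d$, the choice $j=2$ gives order $h^{r+d/2}\sqrt T$. For $h=1$, the choice $j\approx\gamma d/(1-\gamma)$ gives $(1-\gamma)^{-d/2}d^{-C}\sqrt T$, by Stirling's formula.

## 5 Evaluation of the rate

**Corollary 1.** *Let $d\ge2$, $d+h\ge C$ and $T\ge\Phi^C$.*

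*(a) If $h=1$, then*
$$e^{-C\sqrt d}\,(1-\sqrt\gamma)^{-d}\sqrt T\ \le\ \mathfrak R(T)\ \le\ C(1-\sqrt\gamma)^{-d}\sqrt T\log^{r+3}T.$$

*(b) Fix $d$ and let $h\to\infty$. With $\kappa=\log A/\log(A/\gamma)$ and $\eta=r+d(1+\kappa)/2$,*
$$h^{\eta-o(1)}\sqrt T\ \le\ \mathfrak R(T)\ \le\ h^{\eta+o(1)}\sqrt T\log^{r+3}T.$$

The proof is in Appendix D. For example, take two actions and $\gamma=1/2$. With unit jumps, each additional coordinate asymptotically multiplies the regret by $2+\sqrt2$. In fixed dimension, the exponent of $h$ is $r+3d/4$.

## 6 Conclusions and future work

For in-class learners, the factor $\log^dT$ in [1] can be removed, but an exponential dependence on $d$ must remain, and we have identified its base. The exponent of $h$ depends on the ergodicity coefficient and on the number of actions.

Three questions remain open. The first is whether the gap $e^{O(\sqrt{\log\Phi})}$ can be closed. The second is whether Proposition 1 is tight. The third concerns networks with only local moves: our hard problems use the full freedom of Assumption 2, and such networks may be easier.

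## A Proof of Lemma 1

For $0<\zeta<1$,
$$S_j\zeta^{jh}\le\sum_{x\in\mathcal X}\zeta^{\|x\|_1}=(1-\zeta)^{-d}.\tag{3}$$
Taking $\zeta=\gamma^{1/(4h)}$ gives $S_j\le e^{CL}\gamma^{-j/4}$. So the $j$th term in the definition of $\Phi$ is at most $e^{CL}\gamma^{j/2}$. Since $\Phi\ge1$, the maximum is attained, and $H$, $\log\Phi$ and $\log S_H$ are at most $CL$.

If $h+1\ge1/\gamma$, then $S_d\ge(h+1)^d\ge\gamma^{-d}$, so $\Phi\ge e^L$. Otherwise $L\le d\log(1/\gamma)$. In that case $j=\lfloor\gamma d\rfloor$ satisfies $S_j\ge(d/j)^j\ge\gamma^{-j}$, so $\Phi\ge\gamma^{-j}\ge e^{L/C}$ for large $L$. Since $\Phi\le S_H^2$, we also get $\log S_H\ge L/C$.

If $S_{H+1}\gamma^{H+1}\ge A^{H+1}$, the term at $H+1$ would exceed the term at $H$. Hence $S_H\le(A/\gamma)^{H+1}$, which gives $H\ge L/C$.

The bounds on $H$ and $\log S_H$ imply $\rho\ge1+1/C$. The formula for $\Phi$ follows from the definition of $\rho$. Finally, $t\mapsto\log S_t$ is concave and vanishes at $0$, so $S_t\ge S_H^{t/H}\ge\rho^t$ for $t\le H$. ∎

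## B Proofs of the upper bound

Write $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. This is at most $2$, and at most the relative entropy.

Let $I_k(Z)$ be the mutual information between $Z$ and the pair formed by $\theta_k$ and cycle $k$, given the preceding history. If $Z$ is a function of $\theta^*$ with finitely many values, the chain rule gives
$$\sum_k\mathbb E\,I_k(Z)\le\log(\text{number of values of }Z).\tag{4}$$

### B.1 Proof of Lemma 2

Let $\xi$ be the record $(X_0,a_0,\dots,X_j,a_j)$ of a cycle, cut off at the return to $0$ if $\tau\le j$. All its states lie in the ball of radius $jh$.

**First bound.** Let $\omega_\theta(\xi)$ be the product of the transition probabilities along $\xi$. Write $\pi\sim\xi$ if $\pi$ prescribes the actions in $\xi$. Under $(\theta,\pi)$, the record $\xi$ has probability $\omega_\theta(\xi)\mathbf 1\{\pi\sim\xi\}$. Considering uniformly random actions shows that $\sum_\xi\omega_\theta(\xi)\le A^{j+1}$.

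Let $Z$ be the restriction of $\pi^*$ to the ball, and let $\mu$ be its conditional law given the history. Put
$$\omega(\xi)=\mathbb E_k\,\omega_{\theta^*}(\xi),\qquad \omega(\xi\mid\sigma)=\mathbb E_k[\omega_{\theta^*}(\xi)\mid Z=\sigma],\qquad \mu_\xi=\sum_{\sigma\sim\xi}\mu(\sigma)=\mathbb P_k(\pi_k\sim\xi).$$
Define $\phi(\xi)=c(X_j,a_j)$ if $\tau>j$, and $\phi(\xi)=y_k$ otherwise. Then $0\le\phi\le G$, and $f_j^{y_k}$ is the mean of $\phi$ minus $y_k$. Therefore
$$\delta_{k,j}=\sum_\xi\phi(\xi)\sum_{\sigma\sim\xi}\mu(\sigma)\big[\omega(\xi)-\omega(\xi\mid\sigma)\big].$$
Use $\omega-\omega'\le2\sqrt\omega\,|\sqrt\omega-\sqrt{\omega'}|$, and apply Cauchy–Schwarz first in $\sigma$ and then in $\xi$:
$$\delta_{k,j}\le2G\sqrt{A^{j+1}}\Big(\sum_\xi\mu_\xi\sum_\sigma\mu(\sigma)\big(\sqrt{\omega(\xi)}-\sqrt{\omega(\xi\mid\sigma)}\big)^2\Big)^{1/2}.$$
The double sum is the expected $\mathsf H^2$ between the law of the record given $(\pi_k,Z)$ and its law given $\pi_k$. It is thus at most $I_k(Z)$. Since $Z$ has at most $A^{S_j}$ values, (4) and Cauchy–Schwarz give
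$$\sum_{k\le T}\mathbb E(\delta_{k,j})_+\le CG\sqrt{TA^jS_j}.$$
This also settles the case $j=0$.

**Second bound.** Let $j\ge1$. Since $\theta_k$ and $\theta^*$ have the same conditional law,
$$\delta_{k,j}=\mathbb E_k\big[f_j^{y_k}(\theta^*,\pi_k)-f_j^{y_k}(\theta_k,\pi_k)\big].$$
Let $\mathsf H_k$ be the distance $\mathsf H$ between the laws of $\xi$ under $(\theta^*,\pi_k)$ and under $(\theta_k,\pi_k)$. Both laws give $\{\tau>j\}$ probability at most $b\gamma^j$. Cauchy–Schwarz on this event yields
$$|\delta_{k,j}|\le2G\sqrt{b\gamma^j}\;\mathbb E_k\mathsf H_k.\tag{5}$$

Interpolate between the two laws by using $\theta^*$ for the first $t$ transitions and $\theta_k$ afterwards. The triangle inequality for $\mathsf H$ gives
$$\mathsf H_k^2\le j\;\mathbb E^{\pi_k}_{\theta^*}\sum_{t<\min(\tau,j)}\mathsf H^2\big(P_{\theta^*}(\cdot\mid X_t,a_t),\,P_{\theta_k}(\cdot\mid X_t,a_t)\big).\tag{6}$$

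Let $N_k(x,a)$ count the transitions from $(x,a)$ at ages below $j$ in cycles $1,\dots,k-1$. Let $\hat P_k(\cdot\mid x,a)$ be their empirical law, chosen arbitrarily if there are none.

We use the method of types [17, Theorem 11.2.1]. For $s$ independent samples from a law $P$ on $S$ points, the empirical law $\hat P$ satisfies
$$\mathbb P\big(\mathrm{KL}(\hat P\|P)>\beta/s\big)\le(s+1)^Se^{-\beta}.$$
Take $\beta=CS_j\log T$, and a union bound over at most $S_jA$ pairs and $jT$ sample sizes. With probability at least $1-1/T$, the parameter $\theta^*$ satisfies
$$\mathsf H^2\big(\hat P_k(\cdot\mid x,a),P_{\theta^*}(\cdot\mid x,a)\big)\le\frac{\beta}{\max\{1,N_k(x,a)\}}\qquad\text{for all }(x,a).$$
The set of parameters with this property is determined by the history. So $\theta_k$ belongs to it with the same probability. When both parameters belong to it, each summand in (6) is at most $4\beta/\max\{1,N_k(X_t,a_t)\}$.

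A pair is counted at most $j$ times in one cycle, and its count increases after each cycle in which it occurs. Hence
$$\sum_{k\le T}\mathbb E\,\mathsf H_k^2\le4+4j\beta\cdot jS_jA(2+\log T)\le CS_j^2\log^4T.$$
Together with (5) and Cauchy–Schwarz, this gives $\sum_{k\le T}\mathbb E|\delta_{k,j}|\le CG\log^2T\sqrt{TS_j^2\gamma^j}$. ∎

### B.2 Proof of Lemma 3

Write $J=J(\theta^*)$, $F_k=F^{y_k}(\theta^*,\pi_k)$, $e_k=\sum_{j<n}(\delta_{k,j})_+$ and $D=b/(1-\gamma)$. All mean cycle lengths below lie in $[1,D]$. By the definition of $y_k$,
$$\mathbb E_kF^{y_k}(\theta^*,\pi^*)=\mathbb E_k\big[(J-y_k)\,\bar\tau(\theta^*,\pi^*)\big]=0.$$
With (1), this gives $\mathbb E_kF_k\le e_k+CG/T$. It also gives $\mathbb E_k(y_k-J)_+\le D\,\mathbb E_k(J-y_k)_+$. Since $\Gamma(\theta^*,\pi_k)=F_k+(y_k-J)\bar\tau(\theta^*,\pi_k)$, we obtain
$$\mathbb E_k\Gamma(\theta^*,\pi_k)\le e_k+CG/T+D^2\,\mathbb E_k(J-y_k)_+.\tag{7}$$

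Let $\tilde J=(G/T)\lfloor TJ/G\rfloor$ and $\mathcal E=\{\tilde J>y_k\}$. On $\mathcal E$ we have $F_k\ge J-y_k$, because $\Gamma\ge0$ and $\bar\tau\ge1$. Off $\mathcal E$ we have $J-y_k\le G/T$. Hence
$$\mathbb E_k(J-y_k)_+\le\mathbb E_k[\mathbf 1_{\mathcal E}F_k]+G/T.$$

Let $U=\sum_{j<\min(\tau,n)}(c(X_j,a_j)-y_k)$, computed in cycle $k$. Then $|U|\le nG$. By (1), its mean given $\theta^*$, $\theta_k$ and the history is within $CG/T$ of $F_k$. Pinsker's inequality gives
$$\mathbb E_k[\mathbf 1_{\mathcal E}U]\le\mathbb P_k(\mathcal E)\,\mathbb E_kU+nG\sqrt{2I_k(\tilde J)}\le e_k+CG/T+nG\sqrt{2I_k(\tilde J)}.$$
Substitute into (7) and sum over $k$. Since $\tilde J$ has at most $T+1$ values, (4) and Cauchy–Schwarz complete the proof. ∎

### B.3 Proof of Theorem 1

At most $T$ cycles begin by time $T$, and whether cycle $k$ does so is determined before it starts. Completing the last cycle lowers the sum of $c-J$ by at most $G\max_{k\le T}\tau_k$, where $\tau_k$ is the length of cycle $k$. By Assumption 3, this has mean at most $CnG$. Since $\Gamma\ge0$,
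$$R(T)\le\sum_{k\le T}\mathbb E\,\Gamma(\theta^*,\pi_k)+CnG.$$
Now apply Lemmas 2 and 3, with $n\le C\log T$ and $G\le Ch^r\log^rT$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Lemma 4

The claims about norms and transitions follow from $w\le h/8$ and $w+1\le h$.

The layer $\mathcal L_t$ meets $w+1\ge h/(4d)$ spheres, each of radius $R\ge th(1-\frac1{2d})$. Such a sphere has
$$\prod_{i=1}^{d-1}\Big(1+\frac Ri\Big)\ge\Big(1-\frac1{2d}\Big)^{d-1}\frac{d\,S_t}{th+d}\ge\frac{d\,S_t}{2(th+d)}$$
points. Since $d\ge2$, the number of these points with a given $x_1$ is nonincreasing in $x_1$. So at least half of them have $x_1$ even. Multiplying these bounds proves the lemma. ∎

### C.2 Proof of Lemma 5

Consider the two laws of $\cos\varphi$ when $\varphi$ has density $(1\pm\cos q\varphi)/(2\pi)$ on $[0,2\pi)$. Their moments of order less than $q$ agree. Since
$$|\cos\varphi|=\frac2\pi+\frac4\pi\sum_{k\ge1}\frac{(-1)^{k-1}}{4k^2-1}\cos2k\varphi,$$
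their first absolute moments differ by $4/(\pi(q^2-1))\ge4\Delta$. Let $\mu_1$ be the law with the larger absolute moment, $\mu_0$ the other law, and $z$ the midpoint of the two absolute moments.

Let $\mathsf Q_i$ be $\mu_i^{\otimes m}$ conditioned on the corresponding inequality in part 1. By Hoeffding's inequality, the conditioning changes each law by at most $e^{-2m\Delta^2}\le1/64$ in total variation.

It remains to compare the outcomes under the two product priors. Condition on the sequence of indices $y$, whose law does not depend on $u$, and let $n_y$ be the number of occurrences of $y$. The sign vectors at different indices are then independent.

Relative to the uniform law, the sign vector at $y$ has density $\int\prod_l(1+\epsilon s_lu)\,d\mu_i(u)$. Its Fourier coefficient on a set of size $l$ is $\epsilon^l\int u^l\,d\mu_i$. By Parseval's identity, the total variation distance at index $y$ is at most
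$$\Big(\sum_{l\ge q}\binom{n_y}l\epsilon^{2l}\Big)^{1/2}.$$
For $l\ge q$,
$$\mathbb E\binom{n_y}l\epsilon^{2l}\le\frac{(n_0\epsilon^2/m)^l}{l!}\le\Big(\frac q{4l}\Big)^l\le4^{-l}.$$
By Jensen's inequality and a sum over $y$, the total distance is at most $2m2^{-q}\le1/32$. Adding the two conditioning errors gives $1/16$. ∎

### C.3 Proof of Lemma 6

A policy in $\Pi_0$ can act arbitrarily at the nodes of the tree, since they all have even first coordinate. It must make the same guess $v_y\in\{\pm1\}$ at $(y,+1)$ and at $(y,-1)$. The costs at $0$ and $x^1$ average to $\lambda$, so
$$\bar c(\theta,\pi)-\lambda\bar\tau(\theta,\pi)=-p\lambda\epsilon\sum_{i\in W(\pi)}\Big(\frac{\langle u_i,v\rangle}m-z\Big).\tag{8}$$

Consider a policy that reaches $i^*$, quits at all other gates, and guesses the signs of $u_{i^*}$. It is still in the stem at age $t\in[2,t_0]$ with probability $\gamma^t/H$, and it passes the gate of each block with conditional probability $\gamma^\ell$. Hence, for every value of the arm vectors,
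$$\mathbb P(\tau>t)\le\gamma^{t-1}/H\qquad(t\ge2),\tag{9}$$
and $\tau\le H+2$. Its mean cycle length $\bar\tau^*$ is therefore at most $3$.

Put $\alpha=\|u_{i^*}\|_1/m-z\ge\Delta$ and $g=p\lambda\epsilon\alpha/\bar\tau^*$. By (8), this policy has average cost $\lambda-g$. For a general policy,
$$\bar c-(\lambda-g)\bar\tau=g\bar\tau-p\lambda\epsilon\sum_{i\in W}\Big(\frac{\langle u_i,v\rangle}m-z\Big).\tag{10}$$
Each term of the sum is at most $-\Delta$ if $i\ne i^*$, and at most $\alpha$ if $i=i^*$. There are two cases.

- If $i^*\in W$, then $\bar\tau\ge\bar\tau^*$, strictly so if the policy enters another gate that it encounters. So (10) is at least $p\lambda\epsilon\Delta(|W|-1)$.
- If $i^*\notin W$, then $\bar\tau\ge2$. So (10) is at least $p\lambda\epsilon\Delta(\frac23+|W|)$.

Thus $J(\theta)=\lambda-g$, the expression (10) equals $\Gamma(\theta,\pi)$, and both claims follow. ∎

### C.4 Proof of Lemma 7

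The nonzero states used in the construction have norm at least $h/2$, so they satisfy $\sum_ix_i^r\ge3\lambda$. Their costs lie in $[0,3\lambda]$, which gives Assumption 1. Lemma 4 gives Assumption 2, and (9) gives Assumption 3. The origin is reached from every state, and cycles of lengths 2 and 3 both occur. So there is one recurrent class, and it is aperiodic.

Let $V^g(0)=1$ and $V^g(x)=\mathbb E_x\gamma^{-\tau}$ for $x\ne0$, where $\tau$ is the hitting time of $0$. Then $PV^g=\gamma V^g$ off the origin. By (9),
$$\mathbb E_0\gamma^{-\tau}\le\gamma^{-2}+\sum_{t=2}^{H+2}\gamma^{-t-1}\,\frac{\gamma^{t-1}}H\le3\gamma^{-2}.$$
Hence $b^g=PV^g(0)+V^g(0)\le3/\gamma+1\le4/\gamma$.

Let $C^p$ be the ball of radius $(H+2)h$, and let $V^p(x)=1+\|x\|_1/((H+2)h)$. Outside $C^p$ the next state is $0$, so $PV^p-V^p=1-V^p\le-V^p/2$. Inside $C^p$ we have $V^p\le2$ and $PV^p-V^p\le1$. Since $V^p\ge1$, this gives the polynomial drift condition for every $\alpha^p<1$.

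From any state, the chain hits $0$ within $\ell+2$ steps with probability at least $1-\gamma$. Therefore $\sum_s2^{-s-2}P^s(x,0)\ge(1-\gamma)2^{-\ell-4}$, which is the bound on $K_*$. ∎

### C.5 Proof of Theorem 2

Set
$$K=\Big\lfloor\frac T{H+2}\Big\rfloor,\qquad M=\Big\lfloor\frac{pK}2\Big\rfloor,\qquad n_0=\Big\lceil\frac{16M}N\Big\rceil,\qquad \epsilon^2=\frac{mq}{4e\,n_0}.$$
By Lemma 1 and (2), the numbers $m$, $N$ and $1/p$ lie between $e^{L/C}$ and $e^{CL}$. So for $T\ge\Phi^C$ we have $\epsilon<1$, $pK\ge16$ and $n_0\le32M/N\le M/2$.

**Reduction to mistakes.** At least $K$ cycles begin by time $T$. Completing the last cycle raises the sum of $c-J$ by at most $3\lambda(H+2)$. Since $\Gamma\ge0$, the policies $\pi_k$ of any in-class learner satisfy
$$R(T)\ge\mathbb E\sum_{k\le K}\Gamma(\theta^*,\pi_k)-3\lambda(H+2).\tag{11}$$

For each cycle, sample in advance the random choices in the stem and one choice for each block. Call the cycle *favorable* if these choices match those on the path to $i^*$. The number $Y$ of favorable cycles among the first $K$ is binomial with parameters $K$ and $p$. By Chebyshev's inequality, $\mathbb P(Y<M)\le4/(pK)\le1/4$.

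Call a cycle a *mistake* if it pulls an arm other than $i^*$, or if it is favorable and does not pull $i^*$. Given $\theta^*$, $\pi_k$ and the past, cycle $k$ is a mistake with probability at most $p\,|W(\pi_k)\triangle\{i^*\}|$. Let $\chi$ be the number of mistakes in the first $K$ cycles. Lemma 6 and (11) give
$$R(T)\ge\tfrac12\lambda\epsilon\Delta\,\mathbb E\chi-3\lambda(H+2).\tag{12}$$

**The good arm is rarely found.** Sample each arm's sequence of outcomes in advance as well. Let $E_i$ be the event that arm $i$ receives at least $n_0$ of the first $M$ pulls made in the first $K$ cycles.

Let $\mathbb P_0$ be the law of the same learner's run when all arms are drawn from $\mathsf Q_0$. At most $M/n_0\le N/16$ of the events $E_i$ can occur together, so $\frac1N\sum_i\mathbb P_0(E_i)\le1/16$.

The event $E_i$ depends on the outcomes of arm $i$ only through the first $n_0$ of them. All the other randomness is independent of these outcomes, and has the same law under $\mathbb P_0$ as under $\mathbb P(\cdot\mid i^*=i)$. Lemma 5 therefore gives $\mathbb P(E_i\mid i^*=i)\le\mathbb P_0(E_i)+1/16$. Hence $\mathbb P(E_{i^*})\le1/8$.

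With probability at least $1/2$, the event $E_{i^*}$ fails and $Y\ge M$. Suppose both hold.

- If at least $M$ pulls are made, at least $M-n_0$ of them go to other arms.
- If fewer than $M$ pulls are made, then $i^*$ is pulled fewer than $n_0$ times, so at least $M-n_0$ favorable cycles are mistakes.

In both cases $\chi\ge M/2$. Thus $\mathbb E\chi\ge M/4$.

**Evaluating the bound.** Since $n_0\le32M/N$, we have $\epsilon M\ge\sqrt{mNM}/C$. Also $M\ge pT/(CL)$ and $m\ge S_H/(CL)$. By (2), together with $n_b\le C\sqrt L$ and $\rho\le A/\gamma$,
$$Np\ge\rho^{H-3\ell}(4A^2)^{-n_b}\gamma^H/H\ge e^{-C\sqrt L}(\rho\gamma)^H.$$
By Lemma 1, it follows that $mNM\ge e^{-C\sqrt L}\,\Phi T$.

Finally, $\Delta\ge1/(CL^2)$ and $\lambda\ge h^r/(CL^{r-1})$. Substitute these bounds into (12). The subtracted term is negligible for $T\ge\Phi^C$, and $L\le C\log\Phi$. ∎

### C.6 Proof of Proposition 1

In this proof put $H=j$. Use a stem $x^1,\dots,x^H$ with the probabilities of Section 4.2. From $x^H$, move with probability $\gamma$ to a uniform state $y\in\mathcal L_{H+1}$, and otherwise to $0$. Put $m=|\mathcal L_{H+1}|$ and $p=\gamma^{H+1}/H$.

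The parameter is a uniform vector $\theta\in\{\pm1\}^m$. At $y$, action $a$ produces a sign $s$ with mean $\epsilon\theta_yv(a)$. The chain moves to $x^1+e_1$, which has cost $0$, if $s=1$. It moves to $x^2+e_1$, which has cost $2\lambda$, if $s=-1$. It then returns to $0$. The states $y$ have cost $\lambda$, and all other costs and transitions are as before.

Every policy satisfies (9) and $\tau\le H+3$. From every state, it hits $0$ within two steps with probability at least $1-\gamma$. So the proof of Lemma 7 applies.

The law of $\tau$ does not depend on the actions. Each action with $v(a)\ne\theta_y$ adds $2\lambda\epsilon$ to the expected cost. Let $K=\lfloor T/(H+3)\rfloor$ and $\epsilon^2=m/(8pK)$, which is at most $1/4$ for large $T$.

Flipping $\theta_y$ changes the law of the first $K$ cycles by at most $4\epsilon^2pK/m=1/2$ in relative entropy. By Pinsker's inequality, the change in total variation is at most $1/2$. So, conditionally on visiting $y$ in any one of these cycles, the learner errs there with probability at least $1/4$. As in (11),
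$$R(T)\ge\tfrac12\lambda\epsilon pK-3\lambda(H+3)=\lambda\sqrt{mpK/32}-3\lambda(H+3).$$
Lemma 4 completes the proof. ∎

## D Proof of Corollary 1

By Theorems 1 and 2, it suffices to estimate $\Phi$.

(a) Let $\zeta=\sqrt\gamma$. By (3), $\Phi\le\max_j(S_j\zeta^j)^2\le(1-\zeta)^{-2d}$.

For the reverse bound, take $j=\lfloor d\zeta/(1-\zeta)\rfloor$. Stirling's formula gives $S_j\zeta^j\ge(1-\zeta)^{-d}/(C\sqrt d)$. It remains to check that $S_j\gamma^j\le CA^j$. By (3), $S_j\gamma^j\le(1-\zeta)^{-d}\zeta^j$. Since $A\ge2$, it is enough to show
$$\zeta\log\frac2\zeta\ge(1-\zeta)\log\frac1{1-\zeta}.$$
The right side is at most $\min\{\zeta,1/e\}$. The left side is at least $\zeta$ if $\zeta\le2/e$, and at least $(2/e)\log2>1/e$ otherwise. Hence $\Phi\ge(1-\zeta)^{-2d}/(Cd)$.

(b) For fixed $d$, Lemma 1 restricts the maximum to $1\le j\le Cd\log(h+1)$. In this range $S_j=h^{d+o(1)}$ uniformly. Therefore
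$$\Phi=h^{d+o(1)}\max_j\min\{A^j,\,h^d\gamma^j\}.$$
The two terms cross at $j=d\log h/\log(A/\gamma)$, where both equal $h^{d\kappa}$. Rounding $j$ costs a constant factor, so $\Phi=h^{d(1+\kappa)+o(1)}$. ∎
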